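# Structure-aware Filtering Has Only Sparse Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structure-aware filtering (SAF) adds repulsion to mean shift so that noisy samples settle on curves and surfaces rather than at modes. We ask how many distinct points remain once the filter is at rest. For isotropic Gaussian repulsion, under the noise model and parameter condition of the original analysis, we prove that with high probability every fixed point for $N$ samples in $\mathbb R^n$ has $O((\log N)^n)$ distinct points, however many output points are used. For noisy spheres, some weighted equilibrium has at least $c(\log N/\log\log N)^{n-1}$ points. We also prove that arbitrarily faint outliers can make the number bounded as $N\to\infty$, whatever the data manifold.

**Index Terms**—Data consolidation, mean shift, manifold denoising, fixed points, Gaussian mixtures.

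## 1 Introduction

We study the configurations at which the structure-aware filter of Wu et al. [1] stops moving. The filter pulls each output point towards a local mean of the data and pushes it away from a local mean of the output. The pull alone is mean shift [2], which gathers points at modes. The push is meant to keep them spread over the latent manifold. Wu et al. analyze a uniformly sampled hyperplane with Gaussian noise of variance $\sigma^2$. They show that the output contracts onto it if the bandwidth $h$ and the repulsion strength $\mu$ satisfy

$$\sigma^2<\frac{1-\mu}{\mu}h^2. \tag{1}$$

On a hyperplane, symmetry rules out tangential motion, so this analysis does not test whether repulsion keeps points apart. We therefore ask: *how many distinct points can a fixed point of SAF have?* The design suggests that the number can grow in proportion to the size of the point set.

We show that this fails for the Gaussian repulsion to which the theorem of [1] applies. Under (1), every fixed point for $N$ noisy samples has $O((\log N)^n)$ distinct points, with high probability (Theorem 2). This holds for compact data manifolds of any shape, dimension and sampling density. For equilibria with arbitrary weights, which the theorem also covers, the exponent cannot be lowered below $n-1$ (Theorem 3).

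Sampling noise is not the only cause. Given the exact density of a noisy sphere, SAF has an equilibrium that contains a whole sphere. However, adding $n+1$ distant clusters of arbitrarily small mass to any compact data manifold makes all equilibria finite, with a bound independent of the sample size (Theorem 1).

In summary, our contribution is to show that Gaussian repulsion cannot sustain a densely sampled manifold at equilibrium. The main tool is a count of the points at which two holomorphic maps are proportional. It needs only an upper bound on the map that encodes the output, so it treats all equilibria at once.

## 2 Related Work

SAF descends from locally optimal projection [3], [4], which has also been extended to high dimensions [5]. At $\mu=1$ its velocity is the Gaussian version of the drifting field of Deng et al. [6], and the entire sample is a fixed point. We know of no earlier bound on the size of SAF equilibria for $0<\mu<1$.

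In one dimension, analyticity often forces optimal measures for Gaussian kernels to be discrete, as in Smith's work on channel capacity [7]. In higher dimensions a critical set may contain curves. That a single finite Gaussian mixture has finitely many critical points was proved only recently, following an argument of Wang; see [8], [9]. SAF involves a ratio of powers of two mixtures, one of them unknown and possibly continuous.

The closest results concern the nonparametric maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu [10] prove that it has $O(\log N)$ atoms on the line. Han, Shen and Wu [11] obtain $O((\log N/\log\log N)^n)$ atoms when the means are constrained to a cube, and Jiang [12] treats a randomly reweighted estimator. Our proof of Theorem 2 shares the plan of [11]: a complex zero count is combined with a small-ball estimate that is made uniform by a dimension count.

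The zero count in [11] needs a lower bound for the whole vector field on a complex sphere, obtained there from the statistical accuracy of the optimizer. A SAF equilibrium is not defined by optimization and has no such guarantee. Moreover, after clearing denominators, the SAF field vanishes wherever both mixtures do. For $n\ge3$ that set, unless empty, meets every large sphere. Lemma 3 avoids both obstacles.

Growth alone does not bound the number of zeros of a holomorphic map [13], although averaged and coarse bounds hold [14], [15]. We use the familiar device of Taylor approximation followed by Bézout's theorem. Our lower bound uses moments, in the spirit of lower bounds for approximation by finite mixtures [16].

## 3 Method

We first define equilibria and confine them to a ball (Section 3.1). We then treat continuous input densities (Section 3.2) and finite samples (Section 3.3).

### 3.1 Equilibria of Structure-aware Filtering

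Choose units with $h=1$. Let $G(y)=e^{-|y|^2/2}$, and let $D_r\subset\mathbb R^n$ be the closed ball of radius $r$ about $0$. Write $z=x+i\xi\in\mathbb C^n$, with the bilinear dot product and the Euclidean norm. For a finite positive measure $q\neq0$, set

$$\hat q(z)=\int e^{z\cdot y-|y|^2/2}\,dq(y),\qquad m_q=\nabla\hat q/\hat q .$$

For real $z$, the vector $m_q(z)$ is the Gaussian-weighted mean of $q$ around $z$. For probability measures, $\hat q$ is entire and $|\hat q(z)|\le e^{|x|^2/2}$. Hence weak convergence of $q$ implies locally uniform convergence of $\hat q$.

The SAF velocity for an input $q$ and an output $\rho$ is

$$v(z)=m_q(z)-z-\mu\big(m_\rho(z)-z\big)=\nabla\log\frac{G*q}{(G*\rho)^\mu}(z). \tag{2}$$

We call $\rho$ an *equilibrium* for $q$ if $v=0$ on its support. Multiplying $\rho$ by a constant does not change $v$. When $q$ and $\rho$ are empirical measures, $x_i\mapsto x_i+v(x_i)$ is the iteration of [1] with isotropic mean repulsion, the sums running over all output points, including $x_i$. Its fixed points, and in particular the limits of all convergent runs, are equilibria.

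As in [1], the data law is $p=\nu*\mathcal N(0,\sigma^2I)$ with $\sigma>0$. We allow $\nu$ to be any compactly supported probability measure. Let $p_N$ be the empirical measure of independent samples $Y_1,\dots,Y_N$ from $p$. We write *w.h.p.* for "with probability tending to one as $N\to\infty$", all other parameters being fixed. Put

$$s^2=1+\sigma^2,\quad \gamma=\sigma^2/s^2,\quad \kappa=1-\mu-\gamma,\quad R=\sigma\sqrt{2\log N}.$$

We assume throughout that $\mu>0$ and that (1) holds, which is equivalent to $\kappa>0$. Gaussian integration gives

$$\hat p(z)=s^{-n}e^{\gamma z\cdot z/2}A(z),\qquad A(z)=\int e^{(z\cdot\theta-|\theta|^2/2)/s^2}d\nu(\theta). \tag{3}$$

Let $\lambda=\gamma+\kappa/2$. Call $q$ *$r$-confining* if $|m_q(z)|\le\lambda|z|+r$ on $\mathbb R^n$. Since $m_p=\gamma z+\nabla A/A$, the law $p$ is $r$-confining whenever $\nu$ is supported in $D_r$.

**Lemma 1.** *(a) If $q$ is $r$-confining and $z\cdot v(z)\ge0$ on the support of $\rho$, then $\rho$ is supported in $D_{8r/\kappa^2}$.*

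*(b) If $p$ is $r$-confining, then w.h.p. $p_N$ is $(r+1)$-confining.*

*Proof.* (a) Let $a=m_\rho(0)$. Convexity of $\log\hat\rho$ gives $z\cdot m_\rho(z)\ge z\cdot a$. Thus on the support

$$\tfrac{\kappa}{2}|z|^2+\mu\, z\cdot a\le r|z|.$$

Integrate against the probability measure proportional to $G\rho$, whose mean is $a$. This gives $\frac\kappa2\mathbb E|z|^2\le r\,\mathbb E|z|$, so $|a|\le\mathbb E|z|\le 2r/\kappa$. The displayed inequality now yields $|z|\le(2/\kappa)(r+2r/\kappa)\le8r/\kappa^2$.

(b) Define $\gamma'$ by $1/\gamma'=1+(1-\delta)/\sigma^2$. Since $\lambda>\gamma$ and $\gamma'\to\gamma$ as $\delta\to0$, we can fix $\delta>0$ with

$$\frac{1+\delta}{\lambda}\le\frac{1-\delta}{\gamma},\qquad\gamma'<\lambda,\qquad\lambda-\frac{\lambda^2}{2\gamma'}<\frac\gamma2 .$$

Gaussian tails, Chernoff's bound and the law of large numbers show that w.h.p. the following hold:

- All samples lie in $D_{(1+\delta)R}$.
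- Each unit lattice cube $Q$ meeting $D_{(1-\delta)R}$ has $p_N(Q)\ge p(Q)/2$.
- $\int e^{(1-\delta)|y|^2/2\sigma^2}dp_N\le C$.

The first property settles the case $|z|\ge(1+\delta)R/\lambda$. Otherwise the cube containing $\gamma z$ gives $\hat p_N(z)\ge e^{\gamma|z|^2/2-C|z|-C}$. For $|z|$ above a constant, the third property gives

$$\int_{|y|>\lambda|z|}|y|e^{z\cdot y-|y|^2/2}dp_N\le C\sup_{u\ge\lambda|z|}ue^{u|z|-u^2/2\gamma'}\le C|z|e^{(\lambda-\lambda^2/2\gamma')|z|^2}\le\hat p_N(z).$$

Hence $|m_{p_N}(z)|\le\lambda|z|+1$. On the remaining fixed ball, $m_{p_N}\to m_p$ uniformly, almost surely. □

We use the following standard facts from complex analysis [17], [18], abbreviating plurisubharmonic to *psh*.

- Removing the singular points and a proper analytic subset from an irreducible analytic set leaves a connected dense manifold.
- Holomorphic and psh functions obey the maximum principle on irreducible analytic sets of positive dimension. In particular, such sets in $\mathbb C^n$ are not compact.
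- Near an isolated point of a fiber, a holomorphic map between spaces of equal dimension is a finite branched covering. Its degree is the multiplicity, and Rouché's theorem holds.
- A continuous function that is psh off a proper analytic subset is psh.

### 3.2 Analysis for Continuous Densities

#### 3.2.1 Spheres

We first construct equilibria, including continuous ones. For a signed measure $\omega$, let $\|\omega\|^2=\iint G(y-y')\,d\omega(y)\,d\omega(y')$. This is a Hilbert norm, and $\sup|G*\omega|\le\|\omega\|$.

**Lemma 2.** *Let $q$ be an $r$-confining probability measure and $L>8r/\kappa^2$. Among finite positive measures on $D_L$, the functional*

$$\tfrac12\|\rho\|^2-\int(G*q)^{1/\mu}\,d\rho$$

*has a unique minimizer $\rho_q$. It has mass in $(0,2e^{2L^2}]$ and is an equilibrium for $q$. If $\nu$ is uniform on the sphere of radius $r>s\sqrt n$ about $0$, then $\rho_p$ is rotation invariant and has mass outside the origin.*

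*Proof.* On measures of mass $t$ the functional is at least $e^{-2L^2}t^2/2-t$, and it is negative on small point masses. Weak compactness and strict convexity give existence, uniqueness and the mass bounds.

The optimality conditions say that $G*\rho_q\ge(G*q)^{1/\mu}$ on $D_L$, with equality on the support. Every support point therefore maximizes the ratio in (2) over $D_L$, so $z\cdot v(z)\ge0$ there. By Lemma 1 these points are interior to $D_L$, and hence $v=0$ at them.

For the sphere, uniqueness gives rotation invariance. If $\rho_p$ were concentrated at $0$, the optimality conditions would give $G*p$ a local maximum there. But the Hessian of $\log(G*p)$ at $0$ is $(r^2/(ns^4)-1/s^2)I$, which is positive definite. □

#### 3.2.2 Arbitrary Manifolds with Faint Outliers

Let $\nu_0$ be a probability measure on $D_r$, and let $L>0$. Let $\theta_0,\dots,\theta_n$ be the vertices of a simplex containing $D_b$, where $b>\max(r,s^2L)$. We add outlying clusters by taking

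$$\nu=(1-\epsilon)\nu_0+\frac{\epsilon}{n+1}\sum_{j=0}^n\delta_{\theta_j}. \tag{4}$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $k<\infty$ and a weak neighborhood of $p$ with the following property. For every input $q$ in the neighborhood and every probability measure $\rho$ on $D_L$, the velocity has at most $k$ zeros in $D_L$.*

*If $L\ge8(r+2)/\kappa^2$ and $\epsilon$ is sufficiently small, then every equilibrium for $p$, and w.h.p. every equilibrium for $p_N$, is supported on at most $k$ points.*

*Proof.* First take $q=p$. Fix $\rho$, and put $B=\hat\rho$. By (3),

$$AB\,v=B(\nabla A-\kappa zA)-\mu A\nabla B. \tag{5}$$

We claim that every real zero $z_0$ of this entire map is isolated in $\mathbb C^n$. Otherwise $z_0$ lies on an irreducible component $\Gamma$ of the zero set with positive dimension. Since $A(z_0)B(z_0)>0$, the regular points of $\Gamma$ with $AB\ne0$ form a connected dense manifold $\Gamma^0$.

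On $\Gamma^0$ we have $v=0$, so $\log|A|-\frac\kappa2\operatorname{Re}(z\cdot z)-\mu\log|B|$ equals a constant $c_0$. Consequently $\log|B/A|$ agrees on $\Gamma^0$ with

$$\phi=(1-\mu)\log|B|-\tfrac\kappa2\operatorname{Re}(z\cdot z)-c_0 .$$

This function is psh on $\mathbb C^n$ and satisfies $\phi\le C(1+|z|^2)$.

The vectors $(1,\theta_j/s^2)$ are linearly independent, and $\max_jx\cdot\theta_j\ge b|x|$. Hence, for large $|x|$ and all $\xi$,

$$|(A,\nabla A)|\ge c\,e^{b|x|/s^2}-Ce^{r|x|/s^2}\ge \tfrac c2\,e^{b|x|/s^2}.$$

On the other hand, $|(B,\mu\nabla B)|\le(1+L)e^{L|x|}$. By (5),

$$(B,\mu\nabla B)=(B/A)\,(A,\nabla A-\kappa zA)\quad\text{on }\Gamma^0,$$

and the last vector has norm at least $|(A,\nabla A)|/(1+|z|)$. With $c_1=b/s^2-L>0$ we obtain

$$\phi(z)\le C+\log(1+|z|)-c_1|x| \tag{6}$$

on $\Gamma^0$ for large $|x|$. This extends to $\Gamma$ because $e^\phi$ is continuous.

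For large $X$ and any $\delta>0$, consider the function

$$u=\phi-\sum_{j=1}^n\log|2X+z_j|-\delta\sum_{j=1}^n\operatorname{Re}\cos(z_j/X),$$

which is psh near the tube $|x|\le X$. In the tube, $|2X+z_j|\ge\max(1,|z_j|)$ and $\operatorname{Re}\cos(z_j/X)\ge\frac12\cosh(\xi_j/X)$. Thus $u\to-\infty$ as $|\xi|\to\infty$. By (6), $u\le C-c_1X$ on $\Gamma\cap\{|x|=X\}$, with $C$ independent of $X$ and $\delta$. Apply the maximum principle on $\Gamma$ and let $\delta\to0$. This gives

$$\phi(z_0)\le C-c_1X+n\log(3X).$$

Letting $X\to\infty$ contradicts $B(z_0)>0$ and proves the claim.

The zeros of $v$ in $D_L$ are therefore finite in number. Surround them by small complex balls on whose closures $v$ is holomorphic and has no other zeros. For $(q,\rho')$ weakly close to $(p,\rho)$, Rouché's theorem preserves the total multiplicity in each ball, and no zero appears elsewhere in $D_L$. The probability measures on $D_L$ form a weakly compact set, so a finite cover proves the first assertion.

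For the second, $|\nabla A/A|\le\max_j|\theta_j|\le\kappa|z|/2$ outside a real ball independent of $\epsilon$. Inside that ball, $|\nabla A/A|\le r+1$ for small $\epsilon$. Thus $p$ is $(r+1)$-confining. Lemma 1 places all the equilibria in question in $D_L$, and $p_N\to p$ weakly almost surely. □

### 3.3 Discrete SAF

We return to an arbitrary compactly supported $\nu$, with no added outliers. Their role will be played by the samples in the tails of the noise, at distance about $R$ from the origin.

#### 3.3.1 Counting Points of Proportionality

**Lemma 3.** *Let $U,V:\mathbb C^n\to\mathbb C^{n+1}$ be entire, $X>0$ and $K,T\ge1$. Suppose that*

*(a) $|U|,|V|\le e^{KT}$ for $|z|\le2X$;*

*(b) $|U|\ge e^{-KT}$ for $|z|\le X$;*

*(c) $|U|\ge4e^T|V|$ for $|z|=X$.*

*Then $U(z)=\tau V(z)$ has at most $C(n,K)\,T^n$ solutions $(z,\tau)$ with $|z|<X$ and $|\tau|\le1$.*

*Proof.* Rescale so that $X=1$. Set

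$$F(z,\tau)=U(z)-\tau V(z),\qquad W=\{|z|<1,\ |\tau|<2e^T\},\qquad\delta=e^{-KT}/4 .$$

At a point of $\overline W$ with $|F|\le\delta$, the hypotheses give $|z|<1$ and $|\tau|\ge\frac34e^{-2KT}$.

For $|w|<\delta$, the fiber $F^{-1}(w)\cap W$ is discrete. Indeed, its intersection with $\{|\tau|\le t\}$ is compact for each $t<2e^T$. So $|1/\tau|$ attains a maximum on each irreducible component. Then $\tau$ is constant on the component, which is therefore compact and hence a point.

Let $\psi=\max(0,T-\log|\tau|)$, which is continuous and psh where $\tau\ne0$. Let $\Sigma(w)$ be the sum of $\psi$ over $F^{-1}(w)\cap W$, counted with multiplicity. Only the finitely many points with $|\tau|\le e^T$ can contribute.

For a given $w_0$, the map $F$ is a finite branched covering near each of these points. By compactness, these neighborhoods contain all contributing points for $w$ near $w_0$. Hence $\Sigma$ is continuous. Off the branch locus it is locally a sum of compositions of $\psi$ with holomorphic inverse branches. So $\Sigma$ is psh on $|w|<\delta$.

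Each solution that we wish to count contributes at least $T$ to $\Sigma(0)$. Also $\psi\le(2K+2)T$ on all the fibers. By the sub-mean inequality and the area formula, the number of solutions is at most

$$\frac{C}{\delta^{2n+2}}\int_{W\cap\{|F|<\delta\}}|\det F'|^2 . \tag{7}$$

Replace $U,V$ by their Taylor polynomials $\tilde U,\tilde V$ of degree $d$ to obtain $\tilde F$. By (a) and Cauchy's estimates, both $|F-\tilde F|$ and $\big||\det F'|^2-|\det\tilde F'|^2\big|$ are at most $e^{CT}(3/4)^d$ on $W$. For $d=\lceil C'T\rceil$ with $C'=C'(n,K)$ large, the integral in (7) is therefore at most

$$\delta^{2n+2}+\int_{\{|\tilde F|<2\delta\}}|\det\tilde F'|^2 .$$

At a nondegenerate solution of $\tilde F=w$, some coordinate $\tilde V_i$ is nonzero. Eliminating $\tau$ shows that $z$ is an isolated solution of the $n$ equations

$$(\tilde U_j-w_j)\tilde V_i=(\tilde U_i-w_i)\tilde V_j,\qquad j\ne i.$$

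Bézout's theorem allows at most $(n+1)(2d)^n$ nondegenerate solutions in all. By the area formula the last integral is at most $Cd^n\delta^{2n+2}$, and (7) gives the result. □

#### 3.3.2 A Lower Bound for the Sample

**Lemma 4.** *There is $C_0=C_0(n,\sigma)$ such that, for every fixed $\Lambda>0$, w.h.p.*

$$|(\hat p_N(z),\nabla\hat p_N(z))|\ge N^{-C_0}e^{R|x|/2}\qquad\text{for all }z\in\mathbb C^n,\ |z|\le\Lambda R .$$

*Proof.* Let $\Psi_z(y)=(1,y)e^{z\cdot y-|y|^2/2}$ and $J(z)=\sum_j\Psi_z(Y_j)$. We prove that

$$|J(z)|\ge\vartheta(x):=N^{-C_1}e^{R|x|/2},\qquad C_1=(n+1)(3+\sigma^2).$$

This gives the lemma with $C_0=C_1+1$. All $o(1)$ terms below are uniform for $|z|\le\Lambda R+1$.

*Step 1: conditioning.* Let $\eta=1/(4n+2)$ and $D=D_{(1-\eta)R}$. Divide $\mathbb R^n$ into cubical cells of side $a=N^{-\eta/n}$. A cell meeting $D$ has expected sample count at least $N^{\eta-\eta^2-o(1)}$. So w.h.p. each such cell contains at least $2n+2$ samples, and all occupied cells lie in $D_{(1+\eta)R}$.

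Condition on any assignment of samples to cells with these properties. The samples remain independent. The gradient of the log-density of $p$ is $O(R)$ on the occupied cells, so each sample has density at most $2a^{-n}$ on its cell.

Put

$$S(x)=\max_{y\in D}e^{x\cdot y-|y|^2/2}\ge N^{-\sigma^2}e^{(1-\eta)R|x|}. \tag{8}$$

For $|y|\le2R$, moving $y$ a bounded distance changes the weight $e^{x\cdot y-|y|^2/2}$ by a factor $e^{O(R)}=N^{o(1)}$.

If $|\xi|\le1/(2R)$, then $\cos(\xi\cdot Y_j)\ge1/2$ for all $j$. The first coordinate of $J$ then has real part at least $S(x)N^{-o(1)}\ge\vartheta(x)$. It remains to treat larger $|\xi|$.

*Step 2: independent directions.* Fix $z$ with $|\xi|\ge1/(4R)$, and write $S=S(x)$. For a unit vector $\beta\in\mathbb C^{n+1}$ set

$$\ell(y)=\beta\cdot(1,y),\qquad f(y)=\operatorname{Re}\big(\ell(y)e^{i\xi\cdot y}\big),\qquad g(y)=\operatorname{Re}\big(\beta\cdot\Psi_z(y)\big).$$

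Thus $g=fe^{x\cdot y-|y|^2/2}$. We claim that, uniformly in $\beta$,

$$\max_D|\nabla g|\ge SN^{-o(1)}. \tag{9}$$

Take a ball of radius $3$ inside $D$ that contains the maximizer in (8). Let $y_0$ be its center and $M$ the maximum of $|f|$ on it. Put $t=\xi/(|\xi|(1+|\xi|))$ and $\omega=\xi\cdot t$. Then $|t|\le1$ and $1/(4R+1)\le\omega\le1$. Since $\ell$ is affine,

$$f(y+2t)-2e^{-i\omega}f(y+t)+e^{-2i\omega}f(y)=e^{i\xi\cdot y}\big[-2\sin^2\!\omega\;\ell(y)+(e^{2i\omega}-1)\,t\cdot\nabla\ell\big].$$

The affine function in brackets has modulus at most $4M$ for $|y-y_0|\le1$. It follows first that $|\nabla\ell|\le CR^2M$, and then that $|\ell(y_0)|\le CR^4M$. Since $|\beta|=1$ and $|y_0|\le R$, we get $M\ge N^{-o(1)}$. Hence $\max_D|g|\ge SN^{-o(1)}$.

The weight is proportional to $e^{-|x-y|^2/2}$. At a point of $D$ farthest from $x$ we therefore have $|g|\le(1+R)Se^{-(1-\eta)^2R^2/2}\le SN^{-c}$, with $c>0$. The mean value theorem proves (9).

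Apply (9) repeatedly, each time to a real functional that annihilates the vectors already chosen. This yields points $y_i\in D$ and coordinate indices $k_i$, for $1\le i\le2n+2$. Each vector $w_i=\partial_{k_i}\Psi_z(y_i)$ is at distance at least $SN^{-o(1)}$ from the real span of its predecessors. Also $|w_i|\le SN^{o(1)}$. The real square matrix with columns $w_i$ thus has smallest singular value at least $SN^{-o(1)}$.

*Step 3: small balls.* Choose distinct samples $Y_{j_i}$ in the cells of the points $y_i$. Regard $J(z)$ as a function of the $k_i$-th coordinates of these samples, with everything else fixed. Its domain is a cube of side $a$.

Second derivatives of $\Psi_z$ on these cells are at most $SN^{o(1)}$. The Jacobian therefore differs from $(w_i)$ by at most $aSN^{o(1)}$, which is negligible. So this function expands distances by a factor of at least $SN^{-o(1)}$. The preimage of a ball of radius $uS$ has diameter at most $uN^{o(1)}$. By the density bound in Step 1, for large $N$ and all $u>0$,

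$$\mathbb P\big(|J(z)|\le uS\big)\le(uN^{o(1)}/a)^{2n+2}\le(Nu)^{2n+2}. \tag{10}$$

*Step 4: uniformity.* We have $|J'(z)|\le CNR^2e^{(1+\eta)R|x|}$. Put $\delta(x)=\vartheta(x)N^{-2}e^{-(1+\eta)R|x|}$, which is at most $N^{-2}$, and let

$$I=\int\mathbf 1\{|J(z)|\le3\vartheta(x)\}\,\delta(x)^{-2n}\,dz .$$

The integral is over $|z|\le\Lambda R+1$ and $|\xi|\ge1/(4R)$, with respect to Lebesgue measure.

Suppose that $|J(z_0)|<\vartheta(x_0)$ for some $z_0$ with $|z_0|\le\Lambda R$ and $|\xi_0|\ge1/(2R)$. On the ball of radius $\delta(x_0)$ about $z_0$ we then have $|J|\le3\vartheta$ and $\delta\le2\delta(x_0)$. Hence $I\ge c(n)>0$.

By (8) and (10), the expectation of the integrand is at most

$$CN^{(2n+2)(1+\sigma^2)+4n}\,\vartheta(x)^2\,e^{[2n(1+\eta)-(2n+2)(1-\eta)]R|x|}=CN^{-4},$$

because the expression in square brackets equals $-1$. The domain has volume $O(R^{2n})$, so Markov's inequality completes the proof. □

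#### 3.3.3 The Number of Output Points

**Theorem 2.** *Assume (1), and let $\nu$ be compactly supported. There is $C=C(n,\sigma/h)$ such that w.h.p. every equilibrium for $p_N$ is supported on at most $C(\log N)^n$ points. In particular, the bound holds simultaneously for all fixed points of the discrete iteration, with any number of output points.*

*Proof.* By Lemma 1, w.h.p. all equilibria lie in a fixed ball $D_L$. Take $\Lambda=4(C_0+3)/\sigma^2$ and $X=\Lambda R$, and assume also the event of Lemma 4. For any probability measure $\rho$ on $D_L$, define

$$U=\big(\hat p_N,\ \nabla\hat p_N-(1-\mu)z\hat p_N\big),\qquad V=e^{2L^2+z\cdot z/(8\Lambda)}\,(\hat\rho,\ \mu\nabla\hat\rho).$$

The exponential factor makes $V$ small in the imaginary directions, where Lemma 4 provides no growth. At a zero $z\in D_L$ of $v$, equation (2) gives $U=\tau V$ with

$$\tau=e^{-2L^2-|z|^2/(8\Lambda)}\,\frac{G*p_N(z)}{G*\rho(z)}\in(0,1].$$

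We apply Lemma 3 with $T=\log N$. For large $N$, hypothesis (a) holds with $K=K(n,\sigma)$, since both maps are bounded by $e^{C(n,\sigma)R^2}$ on $|z|\le2X$. Lemma 4 gives

$$|U|\ge\frac{N^{-C_0}e^{R|x|/2}}{1+X}\ge N^{-C_0-1}e^{R|x|/2}\qquad(|z|\le X),$$

which implies (b) once $K\ge C_0+1$.

On $|z|=X$ we have $\operatorname{Re}(z\cdot z)=2|x|^2-X^2\le2X|x|-X^2$. When $R\ge4L$, it follows that

$$|V|\le(1+L)e^{2L^2}e^{R|x|/2-\Lambda R^2/8}=(1+L)e^{2L^2}N^{-C_0-3}e^{R|x|/2}.$$

This proves (c) for large $N$. Hence $v$ has at most $C(\log N)^n$ zeros in $D_L$. All the estimates are uniform in $\rho$. □

## 4 Results

We now show that Theorem 2 is nearly sharp and draw some consequences for consolidation.

### 4.1 A Lower Bound on Spheres

**Theorem 3.** *Assume (1). Let $n\ge2$, and let $\nu$ be uniform on a sphere of radius $r>s\sqrt n$. There is $c>0$ such that w.h.p. some equilibrium for $p_N$ has at least $c(\log N/\log\log N)^{n-1}$ support points.*

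*Proof.* Center the sphere at $0$ and fix $L>8(r+1)/\kappa^2$. By Lemmas 1 and 2, w.h.p. $\rho_{p_N}$ is an equilibrium. Let $\omega=\rho_{p_N}-\rho_p$. Adding the optimality inequalities of the two minimizers gives

$$\|\omega\|^2\le\int\big[(G*p_N)^{1/\mu}-(G*p)^{1/\mu}\big]\,d\omega\le C\|p_N-p\| .$$

Since $\mathbb E\|p_N-p\|^2\le1/N$, w.h.p. $\|\omega\|\le N^{-1/5}$. Expanding $e^{y\cdot y'}$ also shows that

$$\|\omega\|^2=\sum_\alpha\frac1{\alpha!}\Big(\int y^\alpha G\,d\omega\Big)^2. \tag{11}$$

Let $j\ge2$, and suppose that $\rho_{p_N}$ has fewer than $\binom{j+n-1}{n-1}$ support points. Then some real homogeneous polynomial $Q=\sum Q_\alpha y^\alpha$ of degree $j$, with $\sum|Q_\alpha|=1$, vanishes at all of them. By (11) and the Cauchy–Schwarz inequality,

$$\int Q^2G\,d\rho_p\le\sqrt{(2j)!}\;N^{-1/5}.$$

Let $Z$ be a standard Gaussian vector. The top-degree terms of the Hermite expansion give $\mathbb E\,Q(Z)^2\ge\sum Q_\alpha^2\ge(j+1)^{-n}$. By Lemma 2, $\rho_p$ is rotation invariant and has mass outside the origin. Therefore

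$$\int Q^2G\,d\rho_p=\frac{\mathbb E\,Q(Z)^2}{\mathbb E|Z|^{2j}}\int|y|^{2j}G\,d\rho_p\ge\frac{c^{\,j}}{(j+1)^n(n+2j)^j}.$$

The two estimates force $Cj\log j\ge\log N$. This fails for $j=\lfloor c'\log N/\log\log N\rfloor$ with $c'$ small. For that $j$ there are at least $\binom{j+n-1}{n-1}\ge j^{n-1}/(n-1)!$ support points. □

The masses in this equilibrium need not be equal or rational. Theorem 3 thus concerns the class of equilibria in Theorem 2, and we do not claim it for equally weighted point sets.

### 4.2 Gaps in the Output

Covering a fixed compact submanifold of dimension $m\ge1$ requires at least $c\,t^{-m}$ balls of small radius $t$. By Theorem 2, w.h.p. every fixed point leaves some point of that submanifold at distance at least $c(\log N)^{-n/m}$ from the output. Adding output points cannot close these gaps. For the faint outliers of Theorem 1, the gaps do not shrink to zero at all.

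### 4.3 Generic Inputs and Nearly Stationary Outputs

Fix $L$ and $\mu\in(0,1)$. Every probability measure is a weak limit of the laws in Theorem 1: truncate it, and take $\sigma$ and $\epsilon$ small. Hence, for an open dense set of inputs, the equilibria supported in $D_L$ have boundedly many points.

Theorem 1 also constrains outputs that are only nearly at rest. Let $q_i\to p$ weakly, with $p$ given by (4). Let $\rho_i$ be probability measures on $D_L$ whose maximal speed on their supports tends to zero. Along a subsequence $\rho_i\to\rho$, and the velocities converge uniformly on $D_L$. The supports along this subsequence can then accumulate only at the zeros of the limiting velocity, of which there are at most $k$.

## 5 Conclusions

Under the condition that makes SAF denoise a hyperplane, its fixed points on sampled compact manifolds have only polylogarithmically many distinct points. Continuous equilibria exist for exact spherical densities, but arbitrarily faint outliers can remove them.

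The results are asymptotic in $N$ at fixed dimension and bandwidth. They do not assert that the iteration converges or estimate how quickly points merge, so they are compatible with evenly spread outputs after finitely many steps. They do not cover the median and anisotropic repulsions of [1], whose authors report that median repulsion gives more uniform outputs. The exact growth rate between the bounds of Theorems 2 and 3 remains open.
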